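# How Long a Record Does Efficient Resilience Assessment against Sparse Sensor Attacks Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinohara, Johansson, and Sandberg certify the sparse observability of an unknown linear system from poisoned outputs, provided that the whole state is recorded. We determine, to first order, the worst-case cost of weakening this assumption. Consider noiseless data from a system of known order $n$ with $m$ given inputs, where $r$ state coordinates are not recorded. Under a spectral condition and a generic excitation condition, $n+(m+1)\min\{n,r+1\}$ samples allow a polynomial-time algorithm to match the worst-case guarantee available with full state data. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time certifier fails on some records of length $n+(m+1)(r-r^{\varepsilon})$ or more, taken from experiments that satisfy the same conditions, although these records imply the largest possible resilience level. Under the Almost-Exponential Time Hypothesis, it fails up to length $n+(1-\varepsilon)(m+1)r$ on some records whose first $n+m+1$ samples already imply that level.

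## I. Introduction

The sparse observability index determines how many sensor attacks a linear system can detect or correct [2], [3]. Computing it from a model is intractable in general [4], [5], but easy when every eigenvalue has geometric multiplicity one [4], [6]. We call the latter property the *spectral condition*.

The paper [1] uses data informativity [7] to assess the index from poisoned outputs and a trusted record of the entire state. It gives polynomial-time algorithms under the spectral condition and leaves input/output data for future work. Related papers treat trajectory reconstruction from attack-free offline data [8], control with partly protected outputs [9], and attacks that destroy informativity [10]. Without attacks, the shortest experiment for identification is known, and linear algebra suffices to process it [11].

We ask how far the approach of [1] extends when $r$ of the $n$ state coordinates are hidden. With enough generic sensors, $n+m+1$ samples remain sufficient for every $r$. We show that efficient algorithms cannot always use such short records: in the worst case, each hidden coordinate costs them about $m+1$ further samples. Our contributions, all for noiseless data and known order, are the following.

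1. Under the spectral condition and an excitation condition, we certify the optimal worst-case resilience level in polynomial time from $T^\star=n+(m+1)\min\{n,r+1\}$ samples (Theorem 1).
2. Unless $\mathrm P=\mathrm{NP}$, this length cannot be lowered to $n+(m+1)(r-r^\varepsilon)$, even for informative records (Theorem 2(a)). The hard plants are stable, have simple eigenvalues, and are observable from each single sensor.
3. Under the Almost-Exponential Time Hypothesis, almost the whole interval from $n+m+1$ to $T^\star$ can consist of records that are informative but not certified (Theorem 2(c)). For $m=r=n$, assuming only $\mathrm P\ne\mathrm{NP}$, there are experiments that are informative after $2n+1$ samples and still uncertified after $n^{2-\varepsilon}$ (Theorem 2(b)).
4. For autonomous systems without state data, and resilience levels at least equal to the attack budget, we decide informativity exactly in polynomial time when only a constant number of samples is missing from $T^\star$. The degree of the polynomial must grow with that number unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 3).

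The closest lower bounds [4], [5] rely on repeated eigenvalues and do not concern the record length. In our instances, the model-based problem is trivial. That additional data can substitute for computation is a known phenomenon in learning theory [12]. We borrow from Hardt and Moitra [13] the idea of encoding a graph edge by combinations of vectors attached to its endpoints. The new ingredient is a dynamical choice of these vectors, under which a dense subgraph lets a model of order $n-1$ imitate the plant for a long time.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds, and Section V treats nearly complete records. Section VI gives an example, and Section VII concludes.

*Notation.* We write $[A;B]$ for vertical concatenation, $C_i$ for row $i$ of $C$, and $C_G$ for the rows indexed by $G$. We put $\mathcal O_L(A,H)=[H;HA;\dots;HA^{L-1}]$. The number of nonzero entries of $v$ is $\|v\|_0$, and $\mathbf 1$ is the all-ones vector. Running times refer to rational data written in binary.

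## II. Problem Formulation

### A. System Model

Consider the plant
$$
x(t+1)=\bar Ax(t)+\bar Bu(t),\qquad y(t)=\bar Cx(t)+a(t),\qquad \eta(t)=\bar Fx(t),
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. The attack $a$ is arbitrary on a fixed set of $\ell'\le\ell$ sensors and zero elsewhere, where $\ell<p$.

The matrix $\bar F\in\mathbb R^{(n-r)\times n}$ has full row rank. In a suitable basis, $\eta$ therefore lists $n-r$ state coordinates. The signals $u$ and $\eta$ are trusted. The integers $n$ and $\ell$ are known, while the matrices and the attack are not. The setting of [1] is $m=r=0$, and input/output data correspond to $r=n$.

### B. Data Model

The record of length $T$ is $\mathcal D_T=(u(t),\eta(t),y(t))_{0\le t<T}$. An *explanation* of $\mathcal D_T$ is a real tuple $(A,B,C,F,x'(0))$ of the same dimensions, with $F$ of full row rank, whose response to $u$ reproduces $\eta$ and at least $p-\ell$ of the sensor sequences. Let $\Sigma_T$ be the set of explanations.

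For $L\ge1$, put
$$
\mathbf u_L(t)=[u(t);\dots;u(t+L-1)],\qquad \tau(L)=n+(m+1)L .
$$
For $R\in\mathbb R^{\nu\times n}$, let $Z_L(R)$ be the square matrix with columns
$$
[Rx(t);\mathbf u_L(t)],\qquad 0\le t<\nu+mL .
$$
Our excitation condition is that $Z_L:=Z_L(I_n)$ is nonsingular.

**Lemma 1.** *Suppose that $R\,[x(0),\bar Ax(0),\dots,\bar A^{\nu-1}x(0)]$ is nonsingular. Then $Z_L(R)$ is nonsingular for the input that equals the $j$th unit vector at time $\nu-1+jL$, for $1\le j\le m$, and is zero otherwise. Hence it is nonsingular for almost every input.*

*Proof.* For this input, $\mathbf u_L(t)=0$ and $x(t)=\bar A^tx(0)$ when $t<\nu$. Each of the next $mL$ windows contains exactly one impulse, and each pair of channel and position occurs once. Thus $Z_L(R)$ is block triangular, with the given matrix and a permutation matrix on its diagonal. The last claim follows because $\det Z_L(R)$ is a polynomial in the input. ∎

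Under the spectral condition, almost every $x(0)$ is a cyclic vector of $\bar A$. So $Z_L$ is then nonsingular for almost every initial state and input.

### C. Sparse Observability

Let $\delta(A,C)$ be the largest $\delta$ such that $(A,C)$ stays observable after any $\delta$ sensors are deleted, with $\delta(A,C)=-1$ for an unobservable pair. By the PBH test, $\delta(A,C)+1$ is the minimum of $\|Cv\|_0$ over the complex eigenvectors $v$ of $A$. Following [1], define
$$
\delta^{\max}=\delta(\bar A,\bar C),\qquad \varrho^{\max}_T=\min_{\Sigma_T}\delta(A,C).
$$
The record is *informative for $\varrho$-sparse observability* if $\varrho_T^{\max}\ge\varrho$.

The index $\varrho^{\max}_T$ is nondecreasing in $T$. It is at most $p-\ell-1$, since an explanation may have $\ell$ zero rows.

No record length guarantees more than $\max\{-1,\delta^{\max}-2\ell\}$ against every attack, even when $r=0$. To see this, take an eigenvector seen by exactly $\delta^{\max}+1$ sensors. The attacker can silence $\ell$ of them, and an explanation can declare another $\ell$ attacked. This is the mechanism of the example in [1].

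### D. Problem of Interest

**Definition 1.** A *certifier* is an algorithm that receives $(\mathcal D_T,n,\ell)$ with $\Sigma_T\ne\emptyset$ and returns an integer between $-1$ and $\varrho^{\max}_T$.

Equivalently, a certifier never overstates the index of the plant, whichever plant and attack produced the record. We ask how long the record must be for a polynomial-time certifier to return a useful value.

*Remark 1.* There is no computational obstacle in the setting of [1]. Its rank condition says that $x(0),\bar Ax(0),\dots$ span $\mathbb R^n$, which already implies the spectral condition. The polynomial-time algorithms of [1] therefore apply whenever that rank condition holds.

## III. Efficient Assessment from Long Records

### A. A Sufficient Condition for Informativity

We first give a length that suffices when computation is free. The argument is standard in subspace identification, and the count $\tau(L)$ is the strictly proper analogue of the one in [11].

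**Lemma 2.** *Suppose that $Z_L$ is nonsingular and that $\mathcal O_L(\bar A,[\bar C_G;\bar F])$ has rank $n$ whenever $|G|\ge p-\ell-\ell'$. Then*
$$
\varrho^{\max}_{\tau(L)}\ge\delta^{\max}-\ell-\ell' .
$$

*Proof.* Take an explanation with state $x'$. Let $G$ be the set of unattacked sensors that it reproduces, so $|G|\ge p-\ell-\ell'$. Put $\bar H=[\bar C_G;\bar F]$ and $H=[C_G;F]$.

Choose $W$ with $Z_LW=[I_n;0]$, and set $S=[x'(0),\dots,x'(n+mL-1)]W$. For $0\le j\le L$ and $0\le t<n+mL$, we have $\bar Hx(t+j)=Hx'(t+j)$. Express both sides through the state at time $t$ and $\mathbf u_L(t)$, collect the columns, and multiply by $W$. The input terms vanish, leaving
$$
\bar H\bar A^j=HA^jS,\qquad 0\le j\le L .
$$
Thus $\mathcal O_L(\bar A,\bar H)=\mathcal O_L(A,H)S$. It follows that $S$ is invertible and $\mathcal O_L(A,H)$ is injective. The same identities give $\mathcal O_L(A,H)(S\bar A-AS)=0$, so $S\bar A=AS$.

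Hence $(A,C_G)$ is similar to $(\bar A,\bar C_G)$, whose index is at least $\delta^{\max}-\ell-\ell'$. ∎

If $p\ge r+2\ell$, the rank hypothesis holds with $L=1$ for almost every $\bar C$. Then $n+m+1$ exciting samples suffice, however many coordinates are hidden.

### B. Polynomial-Time Algorithm

Set $L^\star=\min\{n,r+1\}$ and $T^\star=\tau(L^\star)$. The following algorithm examines each sensor separately and then votes on the modes, in the spirit of [4].

**Algorithm 1.** If $T\le L^\star$, return $-1$. Otherwise, put $L=L^\star$ and proceed as follows.

1. Compute a matrix $W$ whose columns form a basis of $\ker[\mathbf u_L(0),\dots,\mathbf u_L(T-L-1)]$. If this kernel is zero, return $-1$.
2. For each sensor $i$, put $v_i(t)=[y_i(t);\eta(t)]$ and
$$
Y_{i,j}=[v_i(j),\dots,v_i(j+T-L-1)]\,W,\qquad 0\le j\le L .
$$
Let $\zeta_i$ be the first row of $Y_{i,0}$.
3. Find $\Theta_i$ with $Y_{i,j+1}=Y_{i,j}\Theta_i$ for all $j<L$. Let $\phi_i$ be the monic polynomial of least degree with $\zeta_i\phi_i(\Theta_i)=0$. If no such $\Theta_i$ exists, put $\phi_i=1$.
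4. For $1\le j\le p$, let $\psi_j$ be the monic polynomial whose multiplicity at each $\lambda\in\mathbb C$ is the $j$th largest of the multiplicities of $\phi_1,\dots,\phi_p$ at $\lambda$.
5. Return the largest $\varrho\ge0$ with $\deg\psi_{\ell+\varrho+1}\ge n$, or $-1$ if there is none.

**Theorem 1.** *Algorithm 1 is a polynomial-time certifier. If $\bar A$ satisfies the spectral condition, $Z_{L^\star}$ is nonsingular, and $T\ge T^\star$, then it returns at least $\delta^{\max}-\ell-\ell'$.*

*Proof.* Steps 1–3 are linear algebra. For Step 4, replacing two polynomials by their lcm and gcd sorts their multiplicities at all points at once. A bubble-sort network of $O(p^2)$ such operations therefore produces the $\psi_j$. Every intermediate polynomial is a monic rational divisor of $\prod_i\phi_i$, so it has polynomial bit size by Mignotte's bound.

Next, take an explanation with state $x'$ that reproduces sensor $i$. Put $H=[C_i;F]$ and $S=[x'(0),\dots,x'(T-L-1)]W$. As in Lemma 2, $Y_{i,j}=HA^jS$. If $\Theta_i$ exists, then
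$$
HA^j(AS-S\Theta_i)=0\qquad(0\le j<L).
$$
The row spaces of $\mathcal O_j(A,H)$ have dimension at least $n-r$ at $j=1$ and increase strictly until they stabilize. They have therefore stabilized at $j=L^\star$, and the last identity holds for every $j\ge0$. By induction, $HA^jS=HS\Theta_i^j$, and so
$$
\zeta_if(\Theta_i)=C_if(A)S\quad\text{for every polynomial }f. \tag{1}
$$
Let $\chi_i$ be the monic polynomial of least degree with $C_i\chi_i(A)=0$. By (1), $\phi_i$ divides $\chi_i$. This is also true when $\Theta_i$ does not exist.

Suppose that the algorithm returns $\varrho\ge0$. Delete any $\varrho$ sensors, and let $G$ consist of the remaining sensors that the explanation reproduces. At most $\ell+\varrho$ sensors lie outside $G$, so $\psi_{\ell+\varrho+1}$ divides $\operatorname{lcm}_{i\in G}\chi_i$. This lcm is the minimal polynomial of $A$ acting on the row space of $\mathcal O_n(A,C_G)$. That space therefore has dimension $n$. Hence the algorithm is a certifier.

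Finally, assume the additional hypotheses and take the true plant as the explanation. Then $S$ has full row rank. For an unattacked sensor, $\Theta_i=S^\dagger\bar AS$ solves Step 3, and (1) gives $\phi_i=\chi_i$ for any solution.

Let $\lambda$ be an eigenvalue of algebraic multiplicity $e$. By the spectral condition, it has a Jordan chain $v_1,\dots,v_e$, where $v_1$ is an eigenvector. If $\chi_i$ has multiplicity $e'<e$ at $\lambda$, then $\chi_i(\bar A)v_{e'+1}$ is a nonzero multiple of $v_1$, which forces $\bar C_iv_1=0$. At least $\delta^{\max}+1-\ell'$ unattacked sensors have $\bar C_iv_1\ne0$, and for each of them $(z-\lambda)^e$ divides $\phi_i$.

If $\delta^{\max}\ge\ell+\ell'$, the characteristic polynomial thus divides $\psi_{\delta^{\max}+1-\ell'}$, which proves the bound. Otherwise, the bound is trivial. ∎

## IV. Limits of Efficient Assessment from Shorter Records

Algorithm 1 waits until each sensor can identify the modes it sees without help from the other untrusted sensors. Lemma 2 suggests that combining sensors should be much faster. We now show that, in the worst case, efficient algorithms gain almost nothing by doing so.

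### A. Construction

Take a graph $(V,E)$ and integers $2\le k<K$ and $w,L\ge1$ such that
$$
|E|>\tbinom k2,\qquad w(K-k)\ge2 .
$$
Call the graph *$K$-sparse* if every set of fewer than $K$ vertices spans fewer than $\binom k2$ edges. For $K=k+1$, this says exactly that there is no $k$-clique.

Put $r=wK+L$, and choose any $n\ge r$ and $m\ge0$. Define
$$
J=r-1-wk,\qquad T_0=\tau(L),\qquad T_1=\tau(J)-1 . \tag{2}
$$
Since $L<J<L^\star$, we have $T_0\le T_1<T^\star$.

Let $\bar A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_j=j/(n+1)$, and let $x(0)=\mathbf 1$. The choice of $\bar B$ is immaterial; for definiteness, take $\bar B_{jh}=j^{h-1}$. Define the row vectors
$$
c=\mathbf 1^\top,\qquad c_\mu=c(\mu I_n-\bar A)^{-1}\quad(\mu=1,2,\dots).
$$
All their entries are positive. The signals $s=cx$ and $s_\mu=c_\mu x$ satisfy
$$
s_\mu(t+1)=\mu s_\mu(t)-s(t)+c_\mu\bar Bu(t). \tag{3}
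$$
A model that produces $s$ can therefore produce each $s_\mu$ with one extra state.

Partition $\{1,\dots,n-r+w|V|\}$ into a set $P_0$ of size $n-r$ and sets $P_v$, $v\in V$, of size $w$. Put
$$
M=2n|E|,\qquad \ell=M\left(|E|-\tbinom k2\right).
$$
The measurements are as follows.

- *Trusted coordinates.* The rows of $\bar F$ are the $c_\mu$ with $\mu\in P_0$.
- *Reference sensors.* There are $p_0$ copies of $c$, for any chosen $p_0>\ell$.
- *Edge sensors.* For each edge $\{v,v'\}$, write $P_v\cup P_{v'}=\{\mu_1,\dots,\mu_{2w}\}$. Include the $M$ rows $\sum_{j=1}^{2w}\omega^{j-1}c_{\mu_j}$, for $\omega=1,\dots,M$.

No sensor is attacked. Since $\bar C$ is entrywise positive and $\bar A$ is diagonal with distinct entries, $\delta^{\max}=p-1$.

For a set $P$ of positive integers and $h\ge0$, let $R(P,h)$ be the matrix with rows $c\bar A^j$, $0\le j<h$, and $c_\mu$, $\mu\in P$.

**Lemma 3.** *If $\nu=|P|+h\le n$, then $R(P,h)[x(0),\dots,\bar A^{\nu-1}x(0)]$ is nonsingular. In particular, $R(P,h)$ and $\bar F$ have full row rank.*

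*Proof.* Put $\pi(z)=\prod_{\mu\in P}(\mu-z)$. A nontrivial combination of the rows of $R(P,h)$ has entries $g(\lambda_j)/\pi(\lambda_j)$, where $\deg g<\nu$. Uniqueness of partial fractions gives $g\ne0$.

If this combination annihilates $\bar A^tx(0)$ for all $t<\nu$, then it annihilates $g(\bar A)x(0)$. That is,
$$
\sum_{j=1}^n\frac{g(\lambda_j)^2}{\pi(\lambda_j)}=0 .
$$
Every $\pi(\lambda_j)$ is positive, so $g$ has $n$ roots. This contradicts $\deg g<n$. ∎

For $Q\subseteq V$, write $P(Q)=P_0\cup\bigcup_{v\in Q}P_v$. If $|Q|=k$, then $|P(Q)|+J=n-1$. Call an input *regular* if $Z_L$, $Z_{L^\star}$, and all the matrices $Z_J(R(P(Q),J))$ with $|Q|=k$ are nonsingular.

**Lemma 4.** *Almost every input is regular. A rational regular input, and its record $\mathcal D_{T^\star}$, can be computed in time polynomial in $|V|$, $n$, $m$, and $p$.*

*Proof.* By Lemmas 1 and 3, each of these matrices is nonsingular for an explicit impulse input. This proves the first claim.

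The impulse input for $Z_J(R(P(Q),J))$ does not depend on $Q$, so only three inputs are involved. Let $u_\theta$ interpolate them quadratically at $\theta=0,1,2$. Each determinant is then a nonzero polynomial in $\theta$.

The matrices have polynomial dimension. Their entries are polynomials of degree at most two in $\theta$, with rational coefficients of polynomial bit size. After clearing denominators, each determinant therefore has integer coefficients bounded by $2^\Lambda$, where $\Lambda$ is a polynomial bound independent of $Q$. By Cauchy's root bound, $\theta=2^\Lambda+1$ is a root of none of them. The record is obtained by simulating the plant. ∎

**Proposition 1.** *For every regular input, the following statements hold.*

1. *If the graph is $K$-sparse, then $\varrho^{\max}_{T_0}=p-\ell-1$.*
2. *If the graph has a $k$-clique, then $\varrho^{\max}_T=-1$ for all $T\le T_1$.*

*Proof.* For the first statement, let $|G|\ge p-\ell$. Then $G$ contains a reference sensor and at least $M\binom k2$ edge sensors. Call an edge *retained* if at least $2w$ of its sensors lie in $G$. If fewer than $\binom k2$ edges were retained, the number of edge sensors in $G$ would be at most
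$$
M\left(\tbinom k2-1\right)+(2w-1)|E|<M\tbinom k2 .
$$
So at least $\binom k2$ edges are retained. By sparsity, their endpoints include a set $Q$ of $K$ vertices.

By the Vandermonde determinant, any $2w$ sensors of an edge span all the $c_\mu$ belonging to its endpoints. The row space of $\mathcal O_L(\bar A,[\bar C_G;\bar F])$ therefore contains the rows of $R(P(Q),L)$. There are $n-r+wK+L=n$ such rows, and they are independent by Lemma 3. Lemma 2 with $\ell'=0$ gives $\varrho^{\max}_{T_0}\ge p-\ell-1$, which is the largest possible value.

For the second statement, let $Q$ be a $k$-clique and put $P=P(Q)$. For $j<J$, the difference $s(t+j)-c\bar A^jx(t)$ is a fixed linear function of $\mathbf u_J(t)$. Hence the square matrix with columns
$$
[s(t);\dots;s(t+J-1);(s_\mu(t))_{\mu\in P};\mathbf u_J(t)],\qquad 0\le t<n-1+mJ,
$$
is obtained from $Z_J(R(P,J))$ by invertible row operations. It is nonsingular, so every row vector of length $n-1+mJ=T_1-J$ is a combination of its rows. In particular, there are scalars $\alpha_j,\gamma_\mu$ and row vectors $\beta_j$ such that
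$$
s(t+J)=\sum_{j=0}^{J-1}\bigl(\alpha_js(t+j)+\beta_ju(t+j)\bigr)+\sum_{\mu\in P}\gamma_\mu s_\mu(t) \tag{4}
$$
for $0\le t<T_1-J$.

Extend $u$ arbitrarily. Define $s'$ and $s'_\mu$, $\mu\in P$, for all times by the recursions (3) and (4), starting from $s(0),\dots,s(J-1)$ and $s_\mu(0)$. By induction, they agree with $s$ and $s_\mu$ for $t<T_1$. Put $\xi_1=s'$, and define $\xi_2,\dots,\xi_J$ successively by
$$
\xi_j(t+1)=\xi_{j+1}(t)+\alpha_{J-j}\xi_1(t)+\beta_{J-j}u(t),\qquad 1\le j<J .
$$
Then (4) becomes
$$
\xi_J(t+1)=\alpha_0\xi_1(t)+\beta_0u(t)+\sum_{\mu\in P}\gamma_\mu s'_\mu(t).
$$
Together with (3), these are state equations for $(\xi_1,\dots,\xi_J,(s'_\mu)_{\mu\in P})$, of order $J+|P|=n-1$.

For $t<T_1$, the signal $\eta$ is a list of distinct coordinates of this state. The reference sensors and the sensors of the clique edges are linear functions of the state. Exactly $\ell$ sensors remain; give them zero rows and declare them attacked.

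Finally, append a state coordinate that is identically zero and affects nothing. The result is an unobservable explanation of $\mathcal D_{T_1}$, and hence of every shorter record. ∎

### B. Complexity Lower Bound

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $\gamma>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{N^{1-\gamma}})$. We use it only in part (c) below, through the following result of Manurangsi.

**Fact** ([14, Theorem 1], with exponent $1/2$). *Under Almost-ETH, no polynomial-time algorithm, given $(V,E)$ and $k\le|V|$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $2^{-\sqrt{\log_2|V|}}\binom k2$ edges.*

Fix $\varepsilon\in(0,1)$. An experiment consists of a plant, an initial state, an input, an attack, and the budget $\ell$. Call it *benign* if it is rational and satisfies the following conditions:

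- $\bar A$ has distinct eigenvalues in $(0,1)$, and $\delta^{\max}=p-1$;
- no sensor is attacked, and $\ell\le p^\varepsilon$;
- $Z_{L^\star}$ is nonsingular.

On every benign experiment, Algorithm 1 returns $p-\ell-1$ from $T^\star$ samples.

**Theorem 2.** *Let $n=n(r)\ge r$ and $m=m(r)\ge0$ be polynomially bounded integer functions, computable in time polynomial in $r$. Fix any polynomial-time certifier. In each of the cases below, there are benign experiments with arbitrarily large $r$, and lengths $T_0\le T_1$, such that*
$$
\varrho^{\max}_{T_0}=p-\ell-1,
$$
*but the certifier returns $-1$ on $\mathcal D_T$ for every $T\le T_1$.*

*(a) If $\mathrm P\ne\mathrm{NP}$, one can have $T_1\ge n+(m+1)(r-r^\varepsilon)$.*

*(b) If $\mathrm P\ne\mathrm{NP}$, one can have $T_0=n+m+1$ and $T_1\ge n+(m+1)r^{1-\varepsilon}$.*

*(c) Under Almost-ETH, one can have $T_0=n+m+1$ and $T_1\ge n+(1-\varepsilon)(m+1)r$.*

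*Proof.* Put $b=\lceil3/\varepsilon\rceil$. Given a graph and $k$, apply the construction with $p_0=(\ell+1)^b$, the input from Lemma 4, and the following parameters.

| Case | $K$ | $w$ | $L$ | $r$ |
|---|---|---|---|---|
| (a) | $k+1$ | $2$ | $r-2k-2$ | $(2k+2)^b$ |
| (b) | $k+1$ | $(k+1)^b$ | $1$ | $(k+1)^{b+1}+1$ |
| (c) | $bk$ | $1$ | $1$ | $bk+1$ |

The experiment is benign and is constructed in polynomial time. By (2),
$$
T_1\ge n+(m+1)(r-wk-2).
$$
In case (a), $wk+2=r^{1/b}\le r^\varepsilon$. In case (b),
$$
r-wk-2=w-1\ge(k+1)^{b-1}\ge r^{1-\varepsilon},
$$
because $r\le(k+1)^{b+2}$ and $(b+2)(1-\varepsilon)\le b-1$. In case (c), $wk+2\le2k\le\varepsilon r$. In cases (b) and (c), $L=1$ gives $T_0=n+m+1$. The lengths are therefore as claimed.

Suppose that the asserted failure never occurs for $r\ge r_0$, where $r_0\ge2$. Instances with $k<r_0$ or $|E|\le\binom k2$ can be tested for a $k$-clique directly in polynomial time. For any other instance we have $r\ge r_0$, and we run the certifier on all $\mathcal D_T$ with $T\le T_1$.

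If there is a $k$-clique, every answer is $-1$ by Proposition 1. If the graph is $K$-sparse, Proposition 1 and our supposition show that some answer is nonnegative. We have thus distinguished the two cases in polynomial time.

In cases (a) and (b), this decides Clique, so $\mathrm P=\mathrm{NP}$.

For case (c), suppose that every $k$ vertices span at most $\kappa\binom k2$ edges, where $\kappa=2^{-\sqrt{\log_2|V|}}$. Take a set of at most $bk$ vertices, and enlarge it to size $k$ if it is smaller. Averaging over its $k$-subsets shows that it spans at most
$$
\kappa\tbinom{bk}2\le2b^2\kappa\tbinom k2
$$
edges. The graph is therefore $K$-sparse once $|V|$ exceeds a constant. Smaller graphs can be handled directly, and we obtain a contradiction with the Fact. ∎

*Remark 2.* The reduction knows the plant. Theorem 2 thus remains valid if the certifier is also handed the true model as an unverified candidate. The difficulty lies in excluding the other explanations.

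*Remark 3.* Prior knowledge that the plant is observable does not remove the obstacle. Since $\ell\ge n$, we may replace $n$ of the zero rows in the proof of Proposition 1 by $I_n$. The explanation is then observable and has index zero. A certifier that uses this prior knowledge still fails to certify $1$-sparse observability.

## V. Exact Assessment from Nearly Complete Records

We now take the autonomous system of [1] and remove the state data, so that $m=0$, $r=n$, and $T^\star=2n$. Here the number of missing samples governs the running time. We consider $\varrho\ge\ell$, which covers the levels $\ell$ and $2\ell$ needed for detection and estimation.

We use a standard result [15, Ch. 13]. The sign patterns realized on $\mathbb R^\nu$ by $s$ rational polynomials of degree at most $\Delta$ can be listed in time $(s\Delta)^{O(\nu)}$ times a polynomial in the coefficient size.

**Theorem 3.** *Let $m=0$, $r=n$, $\Sigma_T\ne\emptyset$, and $\varrho\ge\ell$. Put $d=\max\{0,2n-T\}$, and let $N$ be the input size. Informativity for $\varrho$-sparse observability can be decided in time $N^{O(d+1)}$. Unless $\mathrm{FPT}=\mathrm W[1]$, it cannot be decided in time $f(d)N^{O(1)}$ for any computable $f$.*

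*Proof.* For the lower bound, apply Proposition 1 with $w=2$, $K=k+1$, $L=|V|$, $p_0=\ell+1$, and $\varrho=\ell$. Then $p-\ell-1\ge\ell$ and $T_0=T_1=2n-(2k+2)$. This record is informative exactly when there is no $k$-clique. It has $d=2k+2$, and Clique is $\mathrm W[1]$-hard in the parameter $k$ [16].

We turn to the algorithm. If $\varrho\ge p-\ell$, the answer is negative. It is also negative if $T<n$, because a shift register of order $n-1$ then reproduces the record. Assume otherwise, and put $h=T-n$.

*Step 1: witnesses.* Let $\sigma$ be the forward shift. For a real monic polynomial $q$ of degree $n$, let $G(q)$ be the set of sensors with $q(\sigma)y_i(t)=0$ for $0\le t<h$. Call $q$ *admissible* if $|G(q)|\ge p-\ell$.

Let $f_{i,q}$ be the polynomial part of $q(z)\sum_{t<n}y_i(t)z^{-t-1}$. For $i\in G(q)$, the continuation of $y_i$ by the recurrence $q$ has generating function $f_{i,q}/q$.

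A *witness* is an admissible $q$ together with a root $\lambda\in\mathbb C$ such that $f_{i,q}(\lambda)=0$ for at least $p-\ell-\varrho$ sensors $i\in G(q)$. We claim that the record is not informative exactly when a witness exists.

Suppose that an explanation has index below $\varrho$. Then some set of at least $p-\ell-\varrho$ reproduced sensors leaves it unobservable. Its characteristic polynomial $q$ is admissible. By the Kalman decomposition, the characteristic polynomial of the unobservable part divides $f_{i,q}$ for these sensors. This gives a witness.

Conversely, given a witness, take the companion realization with
$$
(zI-A)^{-1}x'(0)=[1;z;\dots;z^{n-1}]/q(z),
$$
and let $C_i$ list the coefficients of $f_{i,q}$. The eigenvector $v=[1;\lambda;\dots;\lambda^{n-1}]$ satisfies $C_iv=f_{i,q}(\lambda)$. At most $\ell+\varrho$ sensors either lie outside $G(q)$ or have $C_iv\ne0$. Set $\ell$ of these rows to zero, or all of them if there are fewer, including every row outside $G(q)$. The result is an explanation with $\|Cv\|_0\le\varrho$, which proves the claim.

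*Step 2: two types of sensors.* The set $\mathcal Q_i=\{q:i\in G(q)\}$ is the solution set of a linear system with matrix $[y_i(t+j)]_{t<h,\,j<n}$. Call sensor $i$ *resolved* if $\mathcal Q_i\ne\emptyset$ and this matrix has rank less than $h$. For an unresolved sensor, $\mathcal Q_i$ is empty or has dimension $n-h=d$.

For a resolved sensor, there is a nonzero polynomial $g$ of degree less than $h$ with $g(\sigma)y_i(j)=0$ for all $j<n$. Let $\hat y_i$ be the continuation of $y_i$ by any $q\in\mathcal Q_i$. The sequence $g(\sigma)\hat y_i$ obeys $q$ and begins with $n$ zeros, so it vanishes. Thus $g$ and the record determine $\hat y_i$, independently of $q$.

It follows that $\mathcal Q_i$ consists of the monic degree-$n$ multiples of the minimal polynomial $\phi_i$ of $\hat y_i$. This polynomial is the reduced denominator of $f_{i,q}/q$, so it is computable in polynomial time. Put $\phi_i=1$ for unresolved sensors, and form $\psi_1,\dots,\psi_p$ as in Algorithm 1.

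*Step 3: few families of candidates.* Let $e$ be the number of unresolved sensors. If $e>\ell$, every admissible $q$ belongs to $\mathcal Q_i$ for some unresolved $i$. If $e\le\ell$, put $\psi=\psi_{\ell-e+1}$ and distinguish two cases.

- Suppose that $\deg\psi<n$. An admissible $q$ exists because $\Sigma_T\ne\emptyset$, and some root $\lambda$ has higher multiplicity in $q$ than in $\psi$. For resolved $i\in G(q)$, the quotient $q/\phi_i$ divides $f_{i,q}$. By the definition of $\psi$, at most $\ell-e$ of these sensors can therefore have $f_{i,q}(\lambda)\ne0$. Allowing for the $e$ unresolved sensors, we obtain $f_{i,q}(\lambda)=0$ for at least $p-2\ell\ge p-\ell-\varrho$ members of $G(q)$. A witness exists, and the answer is negative.
- Suppose that $\deg\psi\ge n$. An admissible $q$ that belongs to no unresolved $\mathcal Q_i$ is divisible by all but at most $\ell-e$ of the $\phi_i$. It is then divisible by $\psi$, so it equals $\psi$.

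Unless we have already answered, all admissible polynomials lie in at most $p+1$ known rational affine spaces of dimension at most $d$.

*Step 4: search.* Parametrize each space, and add the real and imaginary parts of $\lambda$ as variables. Each of the conditions $q(\lambda)=0$, $i\in G(q)$, and $f_{i,q}(\lambda)=0$ is the vanishing of a sum of squares. This gives $2p+1$ polynomials of degree $O(n)$ in at most $d+2$ variables. Listing their sign patterns decides whether a witness exists, in time $N^{O(d+1)}$. ∎

## VI. Illustrative Example

Take $k=3$, $K=4$, $w=2$, $L=1$, and $n=r=m=9$. Compare the four-cycle, with edges $12,23,34,14$, to the graph with edges $12,23,34,13$. In both cases $M=\ell=72$. With $p_0=73$ reference sensors, there are $p=361$ sensors in total. The two plants have the same dynamics and the same index $\delta^{\max}=360$.

Apply a regular input. The four-cycle has no triangle, so Proposition 1 gives $\varrho^{\max}_{19}=288$. The second graph has a triangle, so $\varrho^{\max}_{28}=-1$: after 28 samples, its record does not even imply observability. For both plants, Algorithm 1 returns $288$ from $T^\star=99$ samples.

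## VII. Conclusion

The polynomial-time certification of [1] extends to partial state data and to input/output data, under spectral and excitation conditions, at a cost of about $m+1$ samples per hidden coordinate. Unless $\mathrm P=\mathrm{NP}$, this cost is asymptotically optimal in the worst case. Under Almost-ETH, it is unavoidable even when the first $n+m+1$ samples already imply the largest possible index.

The lower bounds use exact arithmetic and polynomially many sensors, and we make no claim that the constructed plants are well conditioned. They also concern records with a given input. A defender who may switch the input off, with a cyclic initial state, can apply Theorem 1 with $m=0$. Thresholds for noisy data and for adaptively designed inputs are not addressed here.
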